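# Optimal Partial Identification with Mostly Invalid Instruments: Restricted Outcomes and the Exact Number of Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only some candidate instrumental variables (IVs) are valid, many causal effects may fit the data. Penn et al. (2025) express such assumptions as "budget constraints" and give an optimal solution map for additive models with unrestricted outcomes. We extend their theorem to every closed outcome domain, including binary and bounded outcomes, and to effects that are homogeneous only in mean. We identify the minimal statistic for budget constraints and determine, up to a factor depending only on the dimension, how many components the solution set can have. We then consider the assumption that at least $b$ of $n$ candidates are exactly valid. With two or more causal parameters, the existing bound on the number of solutions is never attained. In each fixed dimension, we find the true maximum asymptotically as $b\to\infty$, uniformly in $n$, and exactly once $b$ exceeds a constant multiple of $\sqrt n$.

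## 1 INTRODUCTION

When a treatment $X$ and an outcome $Y$ share unobserved causes, their joint distribution does not reveal what an intervention on $X$ would do to $Y$. An IV can supply the missing information if it (A1) is related to $X$; (A2) shares no hidden cause with $Y$; and (A3) has no effect on $Y$ that bypasses $X$. An analyst with many candidates rarely knows which of them satisfy (A2) and (A3).

For a scalar treatment in a linear model, Kang et al. (2016) show that a valid majority suffices for point identification. Liang et al. (2022) and Mei et al. (2026) obtain analogous rules for several treatments under rank conditions. Penn et al. (2025) study what can be learned without such guarantees. Their main theorem (their Thm. 2) describes the sharp set of causal parameters, and their Thm. 3 bounds its size.

Three questions remain. (a) What is the sharp set when the outcome is binary or bounded? (b) How fragmented can this set be under general budgets? (c) How many solutions can there be when a given number of candidates are exactly valid?

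Our Thm. 1 answers (a) for effects that are homogeneous in mean, and recovers the solution map of Penn et al. as a special case. Together with Thm. 2, it answers (b): with $p$ causal parameters and $\kappa$ permitted threshold violations, the worst-case number of components has order $(\kappa+1)^p$. Thm. 3, which takes most of the work, answers (c). Its formula is exact even when the proportion of valid candidates is of order $n^{-1/2}$.

Sect. 2 gives the model and the solution map, and Sect. 3 counts solutions. Sect. 4 contains worked examples. We compare with earlier results in Sect. 5 and discuss limitations in Sect. 6. All proofs are in the appendix.

## 2 PROBLEM SETUP

We observe candidate instruments $Z\in\mathbb R^n$, treatments $X\in\Omega_X$, and an outcome $Y$ in a closed set $\Omega_Y\subseteq\mathbb R$. A feature map $\Phi:\Omega_X\to\mathbb R^p$ is given. The structural equations are
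$$Z:=f_z(\epsilon_z),\qquad X:=f_x(Z,\epsilon_x),\qquad Y:=f_y(X,Z,\epsilon_y,\eta),$$
where $f_y$ takes values in $\Omega_Y$. The residuals $\epsilon=(\epsilon_z,\epsilon_x,\epsilon_y)$ may be arbitrarily dependent, while $\eta$ is uniform on $(0,1)$ and independent of $\epsilon$. We assume *mean homogeneity*: almost surely, for all $x\in\Omega_X$,
$$\int_0^1 f_y(x,Z,\epsilon_y,s)\,ds=\theta^*\cdot\Phi(x)+g_y(Z,\epsilon_y).\tag{1}$$
The average effect of changing $x_0$ to $x$ is therefore $\theta^*\cdot(\Phi(x)-\Phi(x_0))$.

The *additive* models of Penn et al. are those in which $f_y$ does not depend on $\eta$. With binary $X$ and $Y$, additivity forces the effect to be $-1$, $0$ or $1$. Eq. (1) allows any risk difference and lets effects vary between individuals.

We assume that the covariances $\beta_\Phi:=\operatorname{Cov}(\Phi(X),Z)$ and $\beta_y:=\operatorname{Cov}(Y,Z)$ exist, and write $P$ for the law of $(X,Y,Z)$.

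### 2.1 Budget Constraints

Following Penn et al., we measure invalidity by $\gamma_g:=\operatorname{Cov}(g_y(Z,\epsilon_y),Z)$ and define
$$h(\theta):=\beta_y-\theta\cdot\beta_\Phi .$$
Background knowledge takes the form $\gamma_g\in\Gamma$ for some $\Gamma\subseteq\mathbb R^n$. Thresholds $0\le\tau_1<\dots<\tau_K$ and integer budgets $0<b_1<\dots<b_K\le n$ define the *budget constraint*
$$\Gamma(\boldsymbol\tau,\boldsymbol b):=\big\{\gamma:\ \#\{i:|\gamma_i|\le\tau_\ell\}\ge b_\ell\ \text{ for all }\ell\in[K]\big\}.$$
It permits a total of $\kappa:=\sum_{\ell}(n-b_\ell)$ threshold violations.

### 2.2 An Optimal Solution Map for Every Outcome Domain

A solution map assigns a set $\mathcal T(\Gamma,P)\subseteq\mathbb R^p$ to each constraint and observed law.

**Definition 1 (Sharpness).** A solution map is *sound* if $\mathcal T(\Gamma,P)$ contains the causal parameter of every model with law $P$ and $\gamma_g\in\Gamma$. It is *complete* if it contains nothing else, and *sharp* if it is both sound and complete.

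In particular, a sharp map returns the empty set when $P$ falsifies the constraint.

**Definition 2 (Minimality).** A statistic $s(P)$ is *minimal* for a family of constraints if $s(P)=s(P')$ holds exactly when $P$ and $P'$ have the same sharp set under every constraint in the family.

Let $I$ be the convex hull of $\Omega_Y$, a closed interval, and let $\mu(X,Z):=\mathbb E[Y\mid X,Z]$. The outcome domain enters through the set
$$D(P):=\big\{\theta:\ \text{almost surely, }\ \mu(X,Z)+\theta\cdot(\Phi(x)-\Phi(X))\in I\ \text{ for all }x\in\Omega_X\big\}.$$
This set is closed and convex, and contains $0$. Recall that a *star domain* is a union of line segments with a common endpoint.

**Theorem 1 (Optimal solution map).** For any closed $\Omega_Y$ and any $n,p\ge1$, let
$$\mathcal T(\Gamma,P):=\{\theta\in D(P):h(\theta)\in\Gamma\}.$$

(i) This map is sharp. If $\Omega_Y=\mathbb R$, then $D=\mathbb R^p$ and the map is also sharp within the additive models.

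(ii) For the family of all $\Gamma$, the pair $(D,h|_D)$ is minimal. For the family of budget constraints, a minimal statistic is $D$ together with the unordered multiset of the functions $|h_1|,\dots,|h_n|$ restricted to $D$.

(iii) Under a budget constraint, $\mathcal T$ is a union of at most $\binom{\kappa+p}{p}$ star domains. In particular, it has at most that many connected components.

The case $\Omega_Y=\mathbb R$ gives the map of Penn et al., with minimal statistic $(\beta_\Phi,\beta_y)$ for the family of all $\Gamma$. Part (ii) shows that budget constraints need less: the labels and signs of the instruments can be discarded, and nothing more. The bound in (iii) depends on the number of candidates only through $\kappa$.

## 3 COUNTING SOLUTIONS

In this section $\Omega_Y=\mathbb R$. The upper bounds on components hold for every outcome domain, since their proofs are unaffected by intersection with the convex set $D$.

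### 3.1 General Budgets

The constraints at different thresholds are nested and parallel, so one might expect them to produce far fewer components than Thm. 1(iii) allows. In the worst case they do not.

**Theorem 2 (Worst-case fragmentation).** For every budget vector with $b_1\ge p$, there are thresholds and a linear model for which $\mathcal T$ has at least
$$\left(\frac{\kappa+1}{9p^2}\right)^{p}$$
components. If $p=1$ or $K=1$, the upper bound $\binom{\kappa+p}{p}$ is attained exactly.

For example, a scalar effect with budgets $(1,2,\dots,n)$ can have $\binom n2+1$ separate feasible intervals, and no more.

### 3.2 Exactly Valid Instruments

Now take $\Gamma(0,b)$, so that at least $b$ candidates have $(\gamma_g)_i=0$. Assume that $2\le p\le b\le n$ and that every candidate is relevant, meaning $(\beta_\Phi)_i\ne0$. Put
$$k:=n-b,\qquad q:=b-p+1 .$$
In this notation, Thm. 3 of Penn et al., whose letter $b$ denotes our $k$, states the bound
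$$|\mathcal T|\le\binom{n}{p-1}\left\lfloor\frac{n-p+1}{q}\right\rfloor\tag{2}$$
and describes it as tight.

The set $\mathcal T$ can be infinite even if $\beta_\Phi$ has full rank, for instance when $b$ candidates impose the same equation. We therefore study two maxima over $(\beta_\Phi,\beta_y)$. Let $t_{\rm con}$ be the largest number of connected components of $\mathcal T$, and let $t_{\rm fin}$ be the largest cardinality of a finite $\mathcal T$.

With $j$ ranging over the integers $1\le j\le n/q$, define
$$m_j:=n-jq,\qquad M:=\max_j\ j\binom{m_j}{p-1},$$
$$\psi(r):=rb-(p-1)\binom r2,\qquad \rho(m):=\max\{r\in\mathbb Z:\ 0\le r\le b/p,\ \psi(r)\le m\}.$$

**Theorem 3 (Exact $t$-point identification).** There is a constant $C_p$, depending only on $p$, such that the following hold for all $n\ge b\ge p$.

(i) $\displaystyle M\le t_{\rm fin}\le t_{\rm con}\le\frac nb\binom{k+p-1}{p-1}$.

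(ii) $t_{\rm con}\le(1+C_p\,b^{-1/3})\,M$.

(iii) If $b\ge C_p\sqrt n$, then
$$t_{\rm con}=\max_j\left\{j\binom{m_j}{p-1}+\binom j2+\rho(m_j)\right\}.\tag{3}$$
In this range, $t_{\rm fin}$ is given by (3) when $p=2$, and by (3) without the term $\binom j2$ when $p\ge3$.

Each candidate defines a hyperplane $\{h_i=0\}$, and the three terms of (3) describe a worst case. Form $j$ groups of $q$ candidates, with each group sharing one hyperplane. Any $p-1$ of the remaining $m_j$ candidates complete a group to a solution. Any two groups give another component. Finally, the remaining candidates can agree among themselves at $\rho(m_j)$ further points.

**Corollary 3.1 (Strict improvement).** The upper bound in Thm. 3(i) is strictly smaller than (2) for all $2\le p\le b\le n$. Hence (2) is never attained.

**Corollary 3.2 (A valid majority).** If $b>(n+p-1)/2$ and $n$ is sufficiently large in terms of $p$, then
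$$t_{\rm fin}=t_{\rm con}=\binom{k+p-1}{p-1}.$$

**Corollary 3.3 (Mostly invalid instruments).** If $p$ is fixed, $b\to\infty$ and $b/n\to0$, then
$$t_{\rm fin}\sim t_{\rm con}\sim\Big(1-\frac1p\Big)^{p-1}\frac{n^p}{p!\,b}.$$

In the last regime, (2) is asymptotically too large by a factor of at least $2p$. For fixed $k$, it is too large by a factor of order $n^{p-1}$.

## 4 EXAMPLES

**A binary outcome can restore point identification.** Let $Z_1,Z_2$ be independent fair coins, let $\Phi(x)=x$, and take
$$X\mid Z\sim\mathrm{Ber}(0.4+0.1Z_1+0.1Z_2),\qquad Y\mid X,Z\sim\mathrm{Ber}(0.1+0.1X+0.02Z_2).$$
Under $\Gamma(0,1)$, the covariances leave two solutions, $0.1$ and $0.3$. Requiring $\mu(0,z)+\theta$ and $\mu(1,z)-\theta$ to lie in $[0,1]$ for all $z$ gives $D=[-0.1,0.2]$. The sharp set is therefore $\{0.1\}$.

**The new bounds matter at moderate sizes.** The table takes $n=100$. Its last column counts solutions in the finite construction of Appx. A.3.

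| $p$ | $b$ | Bound (2) | Upper bound in Thm. 3(i) | Construction |
|---|---|---|---|---|
| 2 | 30 | 300 | 236 | 86 |
| 3 | 30 | 14,850 | 8,520 | 2,558 |
| 3 | 60 | 4,950 | 1,435 | 861 |
| 3 | 96 | 4,950 | 15 | 15 |
| 5 | 90 | 3,921,225 | 1,112 | 1,001 |

## 5 RELATED WORK

The closest work is Penn et al. (2025), from which we take the sensitivity parameter, the budgets and the optimality criteria. They observe that their map is incomplete for bounded outcomes and propose sharper identification there as future work. Our completeness proof adapts their device of storing the observables in the residuals.

Much of the literature on invalid IVs seeks a unique solution through majority or plurality rules (Kang et al., 2016; Guo et al., 2018). Liang et al. (2022) obtain uniqueness for $b>(n+p-1)/2$ when every $p$ candidates are jointly relevant. Mei et al. (2026) allow a general rank structure among the valid instruments, and also prove uniqueness for generic coefficients. These results do not count the solutions when uniqueness fails. Cor. 3.2 gives that count under the same majority when joint relevance is dropped.

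Eq. (1) is a form of additive structural mean model (Robins, 1994). Wang and Tchetgen Tchetgen (2018) use a similar assumption with a valid IV, and Vancak and Sjölander (2023) study sensitivity to a single invalid one. It is well known that baseline risks restrict risk differences (Richardson et al., 2017). Thm. 1 shows that restrictions of this kind exhaust the additional information. Bounds without homogeneity go back to Manski (1990), and Diegert et al. (2026) give a recent treatment with invalid IVs.

The counting method behind Thm. 1(iii) is established. Alon and Kalai (1985) apply set-pair inequalities to convex sets, while Clarkson (1993) and Matoušek (1995) bound the number of optima that violate few constraints. Edelsbrunner et al. (2024) give a tight bound on the number of least-violated chambers of a half-space arrangement. The case $K=1$ of Thm. 2 is close to Krivulin's (1992) count of local minima in least median of squares regression, and we include it only for completeness. The new part of Thm. 2 is the construction for nested thresholds.

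Thm. 3 is an incidence problem in the tradition of Szemerédi and Trotter (1983), except that hyperplanes may repeat. Its proof follows the stability method of extremal combinatorics: we first find the rough shape of a worst case and then show that departures from it gain nothing.

## 6 DISCUSSION

Our counts are worst-case statements about population quantities. The extremal examples contain groups of candidates with proportional covariances, which arise naturally when several candidates act through one shared mediator. Generic data have far fewer solutions.

Several limitations remain. We have not computed $C_p$, and for $b<C_p\sqrt n$ we obtain only the estimates in Thm. 3(i) and (ii). Thm. 2 chooses the thresholds, and leaves the leading constant open when $p,K\ge2$. Finally, Thm. 1 does not allow the mean effect to depend on the confounder. Inference for $D(P)$, which involves a regression function, is a further open direction.

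## A PROOFS

We use two published results.

**Helly's theorem.** If finitely many convex subsets of $\mathbb R^p$ have empty intersection, then so do some $p+1$ or fewer of them.

**Set-pair inequality** (Bollobás, 1965; in this skew form, Frankl, 1982). Let $V_a,B_a$, for $a\in[t]$, be sets with $|V_a|\le v$ and $|B_a|\le d$. Suppose that $V_a\cap B_a=\emptyset$ for all $a$, and that $V_{a'}\cap B_a\ne\emptyset$ whenever $a'<a$. Then $t\le\binom{v+d}{d}$.

### A.1 Proof of Thm. 1

**Soundness.** Write $g=g_y(Z,\epsilon_y)$. By (1) and the independence of $\eta$, we have $\mathbb E[Y\mid\epsilon]=\theta^*\cdot\Phi(X)+g$. Taking covariances with $Z$ gives $h(\theta^*)=\gamma_g\in\Gamma$.

The left side of (1) lies in $I$. Hence $g$ lies almost surely in the nonrandom closed interval $\bigcap_x(I-\theta^*\cdot\Phi(x))$. So does its conditional mean $\mathbb E[g\mid X,Z]=\mu(X,Z)-\theta^*\cdot\Phi(X)$. This says that $\theta^*\in D(P)$.

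**Completeness.** Every $v\in I$ is the mean of a unique distribution on the nearest points of $\Omega_Y$ weakly below and above $v$. Let $R(v,\cdot)$ be its quantile function. Let $Q(x,z,\cdot)$ be the conditional quantile function of $Y$ given $(X,Z)=(x,z)$ under $P$.

Fix $\theta\in\mathcal T(\Gamma,P)$ and draw $(X',Y',Z')\sim P$. Set $\epsilon_z=Z'$ and $\epsilon_x=\epsilon_y=X'$, let $Z:=\epsilon_z$ and $X:=\epsilon_x$, and define
$$g_y(z,e):=\mu(e,z)-\theta\cdot\Phi(e),\qquad
f_y(x,z,e,s):=\begin{cases}Q(e,z,s)&x=e,\\ R\big(\theta\cdot\Phi(x)+g_y(z,e),\,s\big)&x\ne e.\end{cases}$$
Since $\theta\in D(P)$, the first argument of $R$ lies in $I$ for all $x$, outside a null set of pairs $(z,e)$. On that null set, give $f_y$ any fixed value in $\Omega_Y$. Both branches satisfy (1) with parameter $\theta$. Because $X=\epsilon_y$, the observed law is $P$. Moreover, $\gamma_g=h(\theta)\in\Gamma$.

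If $\Omega_Y=\mathbb R$, we may instead take $\epsilon_y=Y'-\theta\cdot\Phi(X')$ and $Y:=\theta\cdot\Phi(X)+\epsilon_y$, which is additive.

**Minimality.** Each proposed statistic clearly determines the sharp sets in its family, so we prove the converse. For the family of all constraints, $D=\mathcal T(\mathbb R^n,P)$. For $\theta\in D$, the value $h(\theta)$ is the unique $\gamma$ with $\theta\in\mathcal T(\{\gamma\},P)$.

For budgets, $D=\bigcup_\tau\mathcal T(\Gamma(\tau,n),P)$. For $\theta\in D$, the $b$-th smallest of the numbers $|h_i(\theta)|$ equals $\min\{\tau:\theta\in\mathcal T(\Gamma(\tau,b),P)\}$. The sharp sets therefore determine the polynomial
$$\prod_{i=1}^n(s-h_i(\theta))(s+h_i(\theta))$$
for $(\theta,s)\in D\times\mathbb R$. A nonempty convex set has interior in its affine hull, so the polynomial is determined on $\operatorname{aff}(D)\times\mathbb R$. Its displayed factors are irreducible and monic in $s$. Unique factorization recovers the multiset of the $2n$ functions $\pm h_i$ on $\operatorname{aff}(D)$, and hence the multiset of the $|h_i|$ on $D$.

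**Covering by star domains.** For $e=(i,\ell)$, let $E_e:=\{\theta:|h_i(\theta)|\le\tau_\ell\}$, and put $V(\theta):=\{e:\theta\notin E_e\}$. If $\theta\in\mathcal T$, then $|V(\theta)|\le\kappa$, and every $\theta'\in D$ with $V(\theta')\subseteq V(\theta)$ also belongs to $\mathcal T$.

Let $V_1,\dots,V_t$ be the inclusion-minimal members of $\{V(\theta):\theta\in\mathcal T\}$. Let $\theta_a$ be the point of least norm in the nonempty closed convex set $D\cap\bigcap_{e\notin V_a}E_e$. By minimality $V(\theta_a)=V_a$, so these points are distinct.

Each $\theta\in\mathcal T$ has $V(\theta)\supseteq V_a$ for some $a$. By convexity, every point of the segment $[\theta_a,\theta]$ lies in $D$ and violates only constraints in $V(\theta)$. The segment thus lies in $\mathcal T$, so $\mathcal T$ is a union of $t$ star domains.

It remains to bound $t$. Order the $\theta_a$ by nondecreasing norm. By the least-norm property, the convex sets
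$$D\cap\{\theta:\theta_a\cdot\theta<\|\theta_a\|^2\}\qquad\text{and}\qquad E_e\quad(e\notin V_a)$$
have empty intersection. All but the first contain $\theta_a$. Helly's theorem therefore gives a set $B_a$ of at most $p$ indices outside $V_a$ such that the first set misses $\bigcap_{e\in B_a}E_e$.

For $a'<a$, we have $0<\|\theta_a-\theta_{a'}\|^2\le2\|\theta_a\|^2-2\theta_a\cdot\theta_{a'}$. So $\theta_{a'}$ lies in the first set, and $V_{a'}\cap B_a\neq\emptyset$. The set-pair inequality gives $t\le\binom{\kappa+p}{p}$. ∎

### A.2 Proof of Thm. 2

Every affine map $h$ comes from a linear model. Take $\Phi(x)=x$, let $Z$ be standard normal, and set $X=\beta_\Phi Z+\epsilon_x$ and $Y=\beta_y\cdot Z+\epsilon_y$ with independent noise. It therefore suffices to construct $h$.

**One threshold.** Fix $\tau_1>0$. Choose $\kappa+p$ affine functions such that any $p$ have a unique common zero and no $p+1$ have a common zero. Multiply them by a large constant, and let the other $b_1-p$ functions be zero. Then $\mathcal T$ contains the $\binom{\kappa+p}{p}$ common zeros and lies in disjoint small balls around them.

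**A construction on the line.** Given $N\ge1$ and a small $\zeta\ge0$, put $\omega=\pi/(N+1)$ and $\alpha_a=(a+\zeta)\omega$ for $a\in\mathbb Z$. For $s\in[N]$, put $\delta_s=s\omega/2$ and $\sigma_s=\tan\delta_s$. Define
$$u_a(x):=\frac{x-\cos\alpha_a}{\sin\alpha_a}\quad(a\in[N]),\qquad \xi_{a,s}:=\frac{\cos(\alpha_a+\delta_s)}{\cos\delta_s}\quad(1-s\le a\le N).$$
The addition formula for the cosine gives
$$|u_a(x)|<\sigma_s\iff \xi_{a,s}<x<\xi_{a-s,s}.\tag{4}$$

At $\zeta=0$, we have $\xi_{a,s}\ge1$ for $a\le0$ and $\xi_{a,s}\le-1$ for $a>N-s$. For $1\le a\le N-s$, the values decrease strictly within $(-1,1)$. By continuity, there is a $\lambda\in(0,1)$ such that, for all small $\zeta$ and all $s$, these three groups lie above $\lambda$, below $-\lambda$, and within $(-\lambda,\lambda)$, respectively.

Let $G_s:=\{\xi_{a,s}:1\le a\le N-s\}$. As functions of $\zeta$, values with different $s$ are sinusoids of different amplitudes, so they agree only at isolated points. Fix a small $\zeta$ for which the sets $G_s$ are pairwise disjoint.

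Let $A_s(x)$ be the number of $a\in[N]$ satisfying (4). It has three properties.

- $A_s\le s$ everywhere. Indeed, if $a'\ge a+s$, then $\xi_{a'-s,s}\le\xi_{a,s}$, so the intervals for $a$ and $a'$ are disjoint.
- $A_s\le s-1$ on $G_s$. At $x=\xi_{c,s}$, condition (4) requires $c<a<c+s$.
- $A_s=s$ on $(-\lambda,\lambda)\setminus G_s$. If exactly $c$ points of $G_s$ exceed $x$, then (4) holds for $a=c+1,\dots,c+s$.

**Several thresholds.** Let $N=\lfloor(n-p+1)/p\rfloor$, and choose $e\in\{0,\dots,p-1\}$ to maximize
$$Q:=\sum_{\ell:\ b_\ell\equiv e\ (\mathrm{mod}\ p)}\max\{N-\lfloor b_\ell/p\rfloor,\,0\}.$$
We construct at least $(Q+1)^p$ components. If $Q=0$, take $h=0$. Otherwise, let $h$ consist of the $pN$ functions $u_a(\theta_c)$ for $a\in[N]$ and $c\in[p]$, together with $e$ zero functions and $n-pN-e\ge0$ constants equal to $\sigma_N+1$.

Let $W$ contain one point from each component of $(-\lambda,\lambda)\setminus\bigcup_sG_s$, and put $s_\ell=\lceil(b_\ell-e)/p\rceil\ge1$. If $s_\ell\le N$, choose $\tau_\ell\in(0,\sigma_{s_\ell})$ so that, for each $w\in W$, exactly $s_\ell$ of the values $|u_a(w)|$ are at most $\tau_\ell$. Any value close enough to $\sigma_{s_\ell}$ will do. If $s_\ell>N$, choose $\tau_\ell$ larger than every $|h_i|$ on $W^p$. Since $s_\ell$ is nondecreasing, the thresholds can be made strictly increasing. Then $W^p\subseteq\mathcal T$.

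Suppose that $\ell$ contributes to $Q$, so that $b_\ell=ps_\ell+e$. If some coordinate of $\theta$ lies in $G_{s_\ell}$, at most $b_\ell-1$ candidates meet the threshold $\tau_\ell$. Thus $\mathcal T$ avoids $Q$ parallel hyperplanes in each coordinate direction. These cut $\mathbb R^p$ into $(Q+1)^p$ open boxes, each of which meets $W^p$.

For $p=1$ we have $Q=\kappa$, as required. In general, $N-\lfloor b_\ell/p\rfloor\ge(n-b_\ell)/(2p)$ whenever $n-b_\ell\ge4p$. The other values of $n-b_\ell$ are distinct, so they sum to less than $8p^2$. Hence $pQ\ge(\kappa-8p^2)/(2p)$, which gives $\kappa+1\le9p^2(Q+1)$. ∎

### A.3 Proof of Thm. 3

Let $H_i:=\{h_i=0\}$, and count these hyperplanes with multiplicity. The *weight* of a nonempty affine subspace is the number of $H_i$ containing it. A *piece* is an inclusion-maximal affine subspace of weight at least $b$. Each piece is the intersection of the $H_i$ that contain it, and $\mathcal T$ is the union of the pieces.

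Write $t$ for the number of pieces. Then $\mathcal T$ has at most $t$ components, and $t=|\mathcal T|$ when $\mathcal T$ is finite. Positive constants $c$ and the constants in $O(\cdot)$ depend only on $p$.

**Step 1: The construction.** Fix $j$, and put $m=m_j$ and $r=\rho(m)$. Choose $r$ distinct points whose pairwise differences have distinct directions. Take $p-1$ hyperplanes through each pair of points, and $b-(p-1)(r-1)$ more through each point. This uses $\psi(r)\le m$ hyperplanes and gives each point weight at least $b$. Add unconstrained hyperplanes until there are $m$, and call these the *base* hyperplanes.

We can choose their normals so that any $p$ or fewer are linearly independent. This is clear if $m<p$, since then $r=0$. Otherwise, each normal ranges over $\mathbb R^p$ or over the orthogonal complement of a difference, and each such complement is used $p-1$ times. The ranges of any $p$ normals therefore contain $(p-1)$-dimensional subspaces $W_1,\dots,W_p$ that are not all equal, say $W_1\ne W_p$.

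Pick $v_1\in W_1\setminus W_p$, and extend greedily to independent vectors $v_i\in W_i$ for $i\le p-1$. Their span differs from $W_p$, so some $v_p\in W_p$ completes a basis. Each relevant determinant is thus a nonzero polynomial on the product of the ranges, and a generic choice makes all of them nonzero.

The $(p-1)$-sets of base hyperplanes now cut out $\binom m{p-1}$ distinct *base lines*. Two base lines can meet only in the finite set $E$ of points that lie on at least $p$ base hyperplanes. This set includes the $r$ chosen points.

Take a linear surjection $\pi:\mathbb R^p\to\mathbb R^2$ that is injective on every base line. Choose $j$ distinct lines in the plane that avoid $\pi(E)$ and cross the image of every base line transversally. Add their preimages to the arrangement, each with multiplicity $q$. They meet the base lines in points of weight at least $q+p-1=b$. A line contained in at most one preimage has weight at most $\max\{q+p-2,\,p-1\}<b$.

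If the planar lines are parallel, no line has weight $b$ or more. Then $\mathcal T$ is finite and has at least $j\binom m{p-1}+\rho(m)$ points.

Alternatively, let the planar lines cross pairwise, at distinct points off the images of the base lines. If $2q\ge b$, the crossings contribute $\binom j2$ further components, which are disjoint subspaces of dimension $p-2$. For $p=2$, the set $\mathcal T$ is still finite. This proves all the lower bounds in the theorem.

**Step 2: The uniform upper bound.** An affine subspace $G$ of dimension $d$ contains at most
$$\binom{k+d}{d}\tag{5}$$
pieces. To see this, for each piece $F\subseteq G$ let $V_F:=\{i:F\not\subseteq H_i\}$, and let $B_F$ index at most $d$ hyperplanes that cut $F$ out of $G$. Then $|V_F|\le k$ and $V_F\cap B_F=\emptyset$. For distinct pieces $F'\not\subseteq F$, so $V_{F'}\cap B_F\ne\emptyset$. The set-pair inequality gives (5).

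Each piece lies in at least $b$ of the $n$ hyperplanes. Applying (5) with $d=p-1$ proves (i).

We also record that
$$M\ge c\Lambda,\qquad\text{where }\Lambda:=\frac nb(k+1)^{p-1}.\tag{6}$$
For $n\le4b$, take $j=1$, which has $m_1=k+p-1$. For $n>4b$, take $j=\lfloor n/(2b)\rfloor\ge n/(4b)$, which has $m_j\ge n/2$.

**Step 3: The rough shape of a worst case.** In Steps 3–5, $S$ is an integer that is sufficiently large in terms of $p$, and we assume
$$b\ge S^3,\qquad k\ge S^2,\qquad t\ge M.\tag{7}$$
Call a hyperplane of the arrangement *heavy* if its weight is at least $b-S$, and *light* otherwise. Let $j$ be the number of distinct heavy hyperplanes, and let $m$ be the number of light ones, counted with multiplicity. A piece is *light* if it lies in no heavy hyperplane, and *private* if it lies in exactly one. Let $R$ be the number of light pieces. We claim that
$$R+\binom j2=O(M/S),\qquad c\,\frac nb\le j\le\frac{2n}b,\qquad m\ge ck,\qquad \frac{jS}m=O(1/S).\tag{8}$$

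Let $H_i$ be light, with weight $w$. Every piece in $H_i$ lies in at least $b-w$ of the $n-w$ hyperplanes different from $H_i$. Moreover,
$$\frac{n-w}{b-w}=1+\frac{k}{b-w}\le \frac{2k}S.$$
Applying (5) with $d=p-2$ and summing over $i$ gives
$$R\le\frac nb\cdot\frac{2k}S\binom{k+p-2}{p-2}=O(\Lambda/S).$$

Clearly $j\le n/(b-S)\le2n/b$. If $j\ge2$, then $n\ge2(b-S)\ge3b/2$, so $k\ge n/3$ and $\binom j2=O(\Lambda/b)$. With (6), this proves the first claim in (8).

A nonempty intersection of two distinct heavy hyperplanes has weight at least $2(b-S)\ge b$. Any piece contained in both must equal that intersection. There are thus at most $\binom j2$ such pieces, and there are none if $p\ge3$ and $\mathcal T$ is finite.

It follows that at least $M/2$ pieces are private. Each is cut out of its heavy hyperplane by at most $p-1$ light ones, so
$$j(m+1)^{p-1}\ge M/2\ge c\Lambda.$$
Since $j\le2n/b$ and $k\ge S^2$ is large, we get $m\ge ck$. Since $j\ge1$, we have $m\le k+S\le2k$, and so $j\ge cn/b$. Finally, $j\le2+2k/b\le4k/S^2$. This proves (8).

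**Step 4: Counting private pieces.** Put $L:=\binom m{p-1}$. Let $\mathcal G$ be the set of nonempty intersections of $(p-1)$-sets of light hyperplanes. For $G\in\mathcal G$, let $\nu(G)$ be the number of such sets whose intersection is exactly $G$. Define the *deficit*
$$\Delta:=L-|\mathcal G|\ \ge\ \sum_{G\in\mathcal G}(\nu(G)-1).$$

Let $H$ be heavy, with weight $w$. If $w=q$, a private piece in $H$ lies in at least $p-1$ light hyperplanes. We may choose $p-1$ of them that cut it out of $H$, so it equals $H\cap G$ for some $G\in\mathcal G$. Thus $H$ has at most $L-\Delta$ private pieces.

If $w\ne q$, we show that $H$ has at most $2L/3$ private pieces. Those of positive dimension are cut out by at most $p-2$ light hyperplanes. They number at most $(m+1)^{p-2}\le L/6$, because $m$ is large. For private pieces that are points, there are two cases.

- If $w>q$, there are none. Dropping one of the $p-1$ light hyperplanes that cut out such a point would leave a line of weight at least $w+p-2\ge b$, contradicting maximality.
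- If $w<q$, each such point lies on at least $p$ light hyperplanes. Each of these belongs to a $(p-1)$-set that cuts the point out of $H$. There are thus at least two such sets per point, and at most $L/2$ points.

Let $j'$ be the number of heavy hyperplanes with $w\ne q$. Since $2L/3\le5L/6-\Delta/6$, there are at most $(j-j'/6)L-j\Delta/6$ private pieces in total.

We have $m\le m_j+j'S$. By (8), $m_j\ge m/2$, so $j$ is in the range of the maximum in (3). Also by (8),
$$j\left[L-\binom{m_j}{p-1}\right]\le jj'S\binom{m-1}{p-2}=j'L\,\frac{(p-1)jS}{m}\le\frac{j'L}{12}.$$
Combining these estimates gives
$$t\le j\binom{m_j}{p-1}+\binom j2+R-\frac{j\Delta}6-\frac{j'L}{12}.\tag{9}$$
The term $\binom j2$ can be omitted if $p\ge3$ and $\mathcal T$ is finite.

We can now prove (ii), taking $S=\lfloor b^{1/3}\rfloor$. For $b$ bounded in terms of $p$, the claim follows from (i) and (6). If $k<S^2$, then (i) gives $t\le(1+k/b)M\le(1+1/S)M$. Otherwise, either $t<M$, or (8) and (9) give $t\le M+O(M/S)$.

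**Step 5: The deficit pays for extra light pieces.** Now fix $S$ as a large constant depending on $p$. Suppose that $b\ge C\sqrt n$, where $C$ is large in terms of $p$ and $S$. In particular, $b\ge C^2\ge S^3$. Still assuming (7), we prove
$$R<\rho(m)+1+j\Delta/6.\tag{10}$$

For integers $0\le r\le b/p$, we have $\psi(r)\ge rb/2$ and $\psi(r+1)-\psi(r)\ge b/p$. Hence $\rho(m)\le2n/b\le2b/C^2$. It follows that $\rho(m)+1\le b/p$, and so
$$m<\psi(\rho(m)+1)\le(\rho(m)+1)\,b.\tag{11}$$

Call an intersection of one or more light hyperplanes a *flat* if it has positive dimension. Let $u(G)$ be the number of light hyperplanes containing a flat $G$. If $u(G)\ge p-1$, each of them belongs to a $(p-1)$-set with intersection $G$: extend its normal to a basis of the normals of these hyperplanes, and then pad the set. Therefore $G\in\mathcal G$ and
$$\nu(G)\ge u(G)/(p-1).\tag{12}$$
In the same way, any two geometrically distinct light hyperplanes containing $G$ lie together in such a set.

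*Case $\Delta=0$.* By (12), no flat has $u\ge p$. So all light pieces are points, and any two share at most $p-1$ hyperplanes. If there were $r=\rho(m)+1$ of them, Bonferroni's inequality would give $m\ge\psi(r)$, contradicting (11).

*Case $\Delta\ge1$.* Call a flat *thick* if $u(G)\ge S$. Thick flats have $\nu\ge2$, so
$$\sum_{G\text{ thick}}\nu(G)\le2\Delta.$$

A light piece of positive dimension is a thick flat, and we charge it to itself. Now consider a light piece that is a point on a thick flat. Intersect the flat with the light hyperplanes through the point, one at a time. The dimension falls to zero in steps of at most one, so we pass through a thick line. Charge the point to that line.

We claim that each thick flat $G$ receives at most $4p^2n\,\nu(G)/(Sb)$ charges. If $G$ is a light piece, it receives one charge, and the claim follows from (12) and $n\ge S$. Any other charged $G$ is a line with $u:=u(G)<b$, by maximality of the points charged to it. Each such point lies on at least $b-u$ hyperplanes that cross $G$, so $G$ receives at most $n/(b-u)$ charges. There are two possibilities.

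- If $b-u\ge S/2$, then $u(b-u)\ge Sb/4$. So $n/(b-u)\le4nu/(Sb)$, and (12) gives the claim.
- If $b-u<S/2$, every light hyperplane has weight less than $b-S<u-S/2$. Hence $G$ lies in at least $uS/2\ge bS/4$ ordered pairs of geometrically distinct light hyperplanes. A $(p-1)$-set contains fewer than $p^2$ ordered pairs, so $\nu(G)\ge bS/(4p^2)$. As $G$ receives at most $n$ charges, the claim follows.

By (8), the total number of charged pieces is at most
$$\frac{8p^2n\Delta}{Sb}=O(j\Delta/S)\le j\Delta/12.$$

The remaining $R'$ light pieces are points on no thick flat, so any two share fewer than $S$ hyperplanes. Let $r:=\min\{R',\lceil2n/b\rceil\}\le3n/b$. Bonferroni's inequality gives $m\ge rb-Sr^2/2$, and hence
$$r\le\frac mb+\frac{9Sn^2}{2b^3}\le\frac mb+\frac{5S}{C^2}\cdot\frac nb.$$
For large $C$, the right side is less than $2n/b$, so $r=R'$. By (8) and (11), a large enough $C$ also gives $R'<\rho(m)+1+j/12$. Adding the charged pieces and using $\Delta\ge1$ proves (10).

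**Step 6: The exact maximum.** Keep $S$ and $C$ as in Step 5. If $k<S^2$, then $b>k\binom{k+p-1}{p-1}$ for large $C$. Step 2 and integrality then give $t\le\binom{k+p-1}{p-1}\le M$. Since $M$ is at most each claimed maximum, we may assume (7).

The increments of $\psi$ on $[0,b/p]$ are at least $b/p\ge S$, and $m\le m_j+j'S$. Hence $\rho(m)\le\rho(m_j)+j'$. Substituting this and (10) into (9), and using $L\ge12$, gives
$$t<j\binom{m_j}{p-1}+\binom j2+\rho(m_j)+1.$$
The term $\binom j2$ is absent if $p\ge3$ and $\mathcal T$ is finite. Both sides are integers, so this matches Step 1 and proves (iii).

The upper bounds use only values of $j$ with $m_j\ge p-1$. For these, the construction has isolated solutions, so $\beta_\Phi$ has rank $p$. The theorem is therefore unchanged if full rank is required. ∎

### A.4 Proofs of the Corollaries

**Cor. 3.1.** Since $p\ge2$ and $k+p-1\le n$,
$$\frac nb\binom{k+p-1}{p-1}\le\binom n{p-1}\frac{k+p-1}{q+p-1}.$$
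The last fraction is less than $1$ if $k<q$, and at most $k/q$ otherwise. In both cases it is less than $\lfloor k/q\rfloor+1=\lfloor(n-p+1)/q\rfloor$.

**Cor. 3.2.** Here $b\ge k+p$, and Thm. 3(iii) applies for large $n$. We have $m_1=k+p-1<b$, so $\rho(m_1)=0$ and the term for $j=1$ equals $\binom{k+p-1}{p-1}$. Also $n-2q\le p-2$. The term for $j=2$, if present, is therefore at most $1$, and no larger $j$ is in range.

**Cor. 3.3.** With $x=jq/n$, we have, uniformly in $j$,
$$j\binom{m_j}{p-1}=\frac{n^p}{(p-1)!\,q}\big(x(1-x)^{p-1}+o(1)\big).$$
The values of $x$ form a grid in $(0,1]$ whose mesh tends to zero, and $x(1-x)^{p-1}$ is largest at $x=1/p$. Since $q\sim b$, the result follows from Thm. 3(i) and (ii). ∎
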